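# Global Convergence of the AdaDelta Optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaDelta has been a standard optimizer for neural networks since 2012, but to our knowledge only local convergence is known for the iteration. We prove that in batch mode it converges globally on every $L$-smooth objective that is bounded below, provided the learning rate satisfies $\alpha L<2$. The other hyperparameters are arbitrary, and the leading term of the rate is that of gradient descent. The bound is sharp: convergence fails at $\alpha L=2$, and above it the loss can grow linearly on a quadratic. For stochastic gradients of bounded variance we obtain the optimal order $T^{-1/4}$. We also prove that non-degenerate noise removes the restriction on the learning rate. This gives a guarantee for the original algorithm, which has no learning rate, for every $L$.

## I. Introduction

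Training a neural network means minimizing a loss $f(w)$ over the weights $w\in\mathbb R^n$. Gradient descent needs a learning rate below $2/L$, where $L$ is the Lipschitz constant of $\nabla f$, and $L$ is rarely known. Zeiler [1] proposed AdaDelta to avoid this choice. It multiplies each gradient component by the root mean square of the recent updates, divided by the root mean square of the recent gradients. The method is part of PyTorch and TensorFlow.

AdaGrad, RMSProp and ADAM now have an extensive convergence theory. AdaDelta is not covered by it, because its numerator creates a positive feedback: large updates enlarge the following steps. It has remained open whether AdaDelta converges from an arbitrary initial value, even with exact gradients of a strongly convex function, and whether it can do without a learning rate.

This paper answers both questions. The main tool is an explicit storage function for the two moments of AdaDelta. It controls the feedback for every sequence of gradients.

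Section II describes earlier work and the idea of the proof. Section III proves global convergence in batch mode, and Section IV treats stochastic gradients. The examples in Section V show the limits of these results, and Section VI discusses what remains open. The longer proofs are in the appendices.

## II. Stability Analysis with a Storage Function

### A. Notation

Products, quotients and powers of vectors are taken componentwise. The norm $\|\cdot\|$ is Euclidean, and $x_+=\max\{x,0\}$. Throughout, $f:\mathbb R^n\to\mathbb R$ is bounded below and *$L$-smooth*, which means that $\nabla f$ is Lipschitz with constant $L>0$. We write

$$h_t=\nabla f(w_t),\qquad F=f(w_0)-\inf f,\qquad a=1-\beta,\qquad b=\beta/a,$$

so that $1+b=1/a$. The optimizer receives a vector $g_t$. In *batch mode* $g_t=h_t$.

> **Algorithm 1 (AdaDelta).** Given $\alpha>0$, $\epsilon>0$, $\beta\in(0,1)$ and $w_0\in\mathbb R^n$, set $m_0=v_0=0$. For $t=0,1,\dots$:
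>
> 1. $v_{t+1}=\beta v_t+(1-\beta)g_t^2$
> 2. $r_t=\sqrt{(m_t+\epsilon^2)/(v_{t+1}+\epsilon^2)}$ and $d_t=r_tg_t$
> 3. $m_{t+1}=\beta m_t+(1-\beta)d_t^2$
> 4. $w_{t+1}=w_t-\alpha d_t$

We call $r_t$ the *gain*. The algorithm of [1] is the case $\alpha=1$, and the constant called $\epsilon$ there is our $\epsilon^2$.

### B. Related Work

The closest result is due to Bock and Weiß [2]. They treat adaptive optimizers as discrete time dynamical systems. For Algorithm 1 in batch mode they prove local exponential convergence to a minimum with positive definite Hessian if $\alpha\mu_{\max}<2$, where $\mu_{\max}$ is the largest eigenvalue. They point out that this bound does not contain $\epsilon$, unlike the bounds for ADAM and RMSProp. Englert et al. [3] study a continuous time AdaDelta flow on homogeneous networks and prove convergence in direction once the training data are classified correctly.

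For RMSProp, Dimitrieski et al. [4] prove global asymptotic stability on smooth strongly convex functions for $\alpha L<2\epsilon$, and boundedness for all learning rates. Loh et al. [5] describe the dynamics on quadratics beyond this bound. Stochastic rates for AdaGrad, RMSProp and ADAM are proved in [6]–[9]. In these methods the gain has a fixed upper bound, which is not true of AdaDelta (see Section II-D). Some sources, such as [10], use the name AdaDelta for a method without the moment $m_t$. Their results concern RMSProp.

We borrow several techniques. Storage functions come from the theory of dissipative systems [11] and have been applied to gradient and momentum methods in [12], [13]. The replacement of a random denominator by a predictable one follows [6], [7]. Square roots of the second moment serve as energy terms in [4], [5], [8]. Rare large gradients are the mechanism of the counterexample in [14], and the role of symmetric noise for ADAM is studied in [15].

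### C. Idea

For the convergence of the weights in Corollary III.4, we split the iteration, as in [2], into an autonomous map and a vanishing time-dependent disturbance. For ADAM, [2] takes the bias correction as the disturbance. For AdaDelta in batch mode we take the whole adaptation:

$$w_{t+1}=\Gamma(w_t)+\Theta_t,\qquad \Gamma(w)=w-\alpha\nabla f(w),\qquad \Theta_t=\alpha(1-r_t)h_t. \tag{1}$$

The decay of the bias correction is known in advance, whereas the decay of $1-r_t$ has to be proved. It follows from our main argument, in which we regard lines 1–3 as a system with input $g$ and output $d$. We show that every input satisfies

$$\sum_{t<T}\|d_t\|^2\le\sum_{t<T}\langle g_t,d_t\rangle\qquad\text{for all }T. \tag{2}$$

In an accumulated sense, the gain therefore never exceeds 1. This yields a Lyapunov function, which in turn makes the disturbance in (1) summable. With noise, we show that the right side of (2) acquires a factor proportional to $\epsilon$.

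### D. Preliminaries

Put $M_t=m_t+\epsilon^2$ and $V_t=v_t+\epsilon^2$. When we consider one component and one step, we omit the indices and mark the next value by a prime. Dividing $g,d$ by $\epsilon$ and $M,V$ by $\epsilon^2$ reduces lines 1–3 to the case $\epsilon=1$:

$$V'=\beta V+a(1+g^2),\quad M'=\beta M+a(1+d^2),\quad r^2=\frac M{V'},\quad M,V\ge1. \tag{3}$$

With $q=V/V'$, eliminating $g^2$ gives

$$\frac{M'}{M}=1+\beta(1-q)+a\Big(\frac1M-\frac1{V'}\Big). \tag{4}$$

This identity shows why a pointwise bound on the gain is not available. A long constant input $c$ drives $M$ and $V$ to $1+c^2$. Let the input then decay like $c\theta^t$ with $\beta<\theta^2<1$. In the limit $c\to\infty$, each step multiplies $M/V$ by $1+(q-1)(1-\beta q)$, and $q\to\theta^{-2}$. So the gain can be arbitrarily large.

From (3) we have $d^2\le M/a$ and $M'\le2M$. For general $\epsilon$ we thus have, in each component,

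$$ad_t^2\le M_t\le2^t\epsilon^2,\qquad \sum_{t\le T}m_t\le\sum_{t<T}d_t^2,\qquad \sum_{t\le T}v_t\le\sum_{t<T}g_t^2. \tag{5}$$

Smoothness gives $\|\nabla f(w)\|^2\le2L(f(w)-\inf f)$ and

$$f(w_{t+1})\le f(w_t)-\alpha\langle h_t,d_t\rangle+\tfrac12\alpha^2L\|d_t\|^2. \tag{6}$$

For random gradients, $w_0$ is fixed and $E_t$ denotes the expectation given $g_0,\dots,g_{t-1}$. The following assumption includes batch mode as the case $\sigma=0$.

**(N1)** $g_t=h_t+\xi_t$ with $E_t\xi_t=0$ and $E_t\|\xi_t\|^2\le\sigma^2$.

By (5), the variables $d_t$, $w_t$ and $h_t$ are bounded for each fixed $t$. We measure convergence by

$$\mathcal G_T=\frac1T\sum_{t<T}E\|h_t\|.$$

The next lemma, proved in Appendix A, reduces this quantity to a weighted sum.

**Lemma II.1.** *Assume (N1) and put*

$$Y_t=\Big(\epsilon^2+\sigma^2+\beta\sum_iv_{t,i}+a\|h_t\|^2\Big)^{1/2},\qquad A=E\sum_{t<T}\frac{\|h_t\|^2}{Y_t}.$$

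*Then*

$$E\sum_{t<T}Y_t\le(\epsilon+3\sigma)T+2A,\qquad \mathcal G_T^2\le\frac AT\Big(\epsilon+3\sigma+\frac{2A}T\Big).$$

## III. Convergence Proof

The storage function depends on the moments only through

$$N=M^{1+b}V^{-b}.$$

**Lemma III.1.** *Every step of (3) satisfies:*

1. *$N'-N\le1-r^2$.*
2. *If $r\le1$, then $N'\le\beta N+a(1+d^2)$.*
3. *If $r\ge1$, then $N'\ge1+d^2$.*

*Proof.* Put $D=1+d^2$ and $G=1+g^2$, so that $(M',V')=\beta(M,V)+a(D,G)$. The function $N=V\cdot(M/V)^{1+b}$ is the perspective of a convex function, and hence convex in $(M,V)$. Therefore

$$N'\le\beta N+aD^{1+b}G^{-b}. \tag{7}$$

If $r\le1$, then $D\le G$, which proves 2.

The weighted inequality of arithmetic and geometric means gives $V'\ge V^\beta G^a$ and $M'\ge M^\beta D^a$. We raise both to the power $1+b$ and use $M=r^2V'$ to obtain

$$N\ge(r^2G)^{1+b}G^{-b},\qquad N'\ge r^{2b}D.$$

The second inequality proves 3. The first, together with (7) and the convexity of $x^{1+b}$, gives

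$$N'-N\le aG^{-b}\big(D^{1+b}-(r^2G)^{1+b}\big)\le(D/G)^b(D-r^2G)=(D/G)^b(1-r^2).$$

If $r\le1$, then $D/G\le1$ and $1-r^2\ge0$. If $r\ge1$, both inequalities are reversed. In either case 1 follows. ∎

**Theorem III.2 (Dissipation inequality).** *Let*

$$S_t=\frac{\epsilon^2}4\sum_{i=1}^n\Big(\frac{N_{t,i}}{\epsilon^2}-1\Big)_+^2.$$

*For all $\beta\in(0,1)$, all $\epsilon>0$ and every sequence $(g_t)$,*

$$S_{t+1}-S_t\le\langle g_t,d_t\rangle-\|d_t\|^2.$$

*Since $S_0=0$ and $S_T\ge0$, inequality (2) holds.*

*Proof.* It suffices to consider one component with $\epsilon=1$. By convexity,

$$S'-S\le\tfrac12(N'-1)_+(N'-N).$$

We claim that the right side is at most $\frac12d^2(1-r^2)$.

- If $r\ge1$, Lemma III.1 gives $N'-1\ge d^2$ and $N'-N\le1-r^2\le0$.
- If $r<1$ and $N'\le N$, the right side is not positive.
- If $r<1$ and $N'>N$, part 2 gives $N'\le\beta N'+a(1+d^2)$. Thus $N'-1\le d^2$, and part 1 applies.

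Finally, $r^2+2/r\ge3$ implies $\frac12d^2(1-r^2)\le d^2(1/r-1)=gd-d^2$. ∎

**Theorem III.3 (Global convergence).** *Consider Algorithm 1 in batch mode with $\alpha L<2$ and arbitrary $\beta$, $\epsilon$ and $w_0$. Put $C_0=F/\big(\alpha(1-\alpha L/2)\big)$. Then $f(w_t)\le f(w_0)$ for all $t$, and for all $T\ge1$*

$$\Big(\frac1T\sum_{t<T}\|\nabla f(w_t)\|\Big)^2\le\frac{C_0}T+\frac{2C_0^2}{\epsilon^2T^2}. \tag{8}$$

*Moreover, $\sum_t\|\nabla f(w_t)\|^2<\infty$, and $\theta_t=\max_i|r_{t,i}-1|$ is summable.*

*Proof.* Consider the Lyapunov function

$$\mathcal E_t=f(w_t)-\inf f+\tfrac12\alpha^2LS_t\ge0.$$

By (6) and Theorem III.2,

$$\mathcal E_{t+1}-\mathcal E_t\le-\alpha(1-\alpha L/2)\langle h_t,d_t\rangle\le0.$$

Since $\mathcal E_0=F$, we obtain $f(w_t)\le f(w_0)$ and $\sum_t\langle h_t,d_t\rangle\le C_0$. With $\sigma=0$ we have $r_{t,i}\ge\epsilon/Y_t$. Hence $\epsilon A\le C_0$, and Lemma II.1 gives (8).

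From $f(w_t)\le f(w_0)$ we get $\|h_t\|^2\le2LF$, and therefore $Y_t^2\le\epsilon^2+2LF$. The bound on $A$ now shows that $\sum_t\|h_t\|^2<\infty$. By (2), also $\sum_t\|d_t\|^2\le C_0$. Finally,

$$|r_{t,i}-1|\le|r_{t,i}^2-1|\le(m_{t,i}+v_{t+1,i})/\epsilon^2,$$

which is summable by (5). ∎

The term $C_0/T$ is the classical bound for gradient descent with learning rate $\alpha$. The splitting (1) now gives convergence of the weights.

**Corollary III.4.** *Under the assumptions of Theorem III.3:*

1. *If $f$ is convex and has a minimizer, then $w_t$ converges to a minimizer and $f(w_t)-\min f=o(1/t)$.*
2. *If $f$ is $\mu$-strongly convex with $0<\mu<L$ and minimizer $w_\star$, then $\|w_t-w_\star\|=O(L_\Gamma^t)$, where $L_\Gamma=\max\{|1-\alpha\mu|,|1-\alpha L|\}<1$.*
3. *If $f$ is real analytic and $\{f\le f(w_0)\}$ is bounded, then $w_t$ converges to a critical point.*

*Proof.* In cases 1 and 2 the gradient step $\Gamma$ has Lipschitz constant $L_\Gamma$, where $L_\Gamma=1$ in case 1. For any minimizer $w_\star$ we have $\|\Theta_t\|\le\alpha L\theta_t\|w_t-w_\star\|$, so

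$$\|w_{t+1}-w_\star\|\le(L_\Gamma+\alpha L\theta_t)\|w_t-w_\star\|.$$

Since $\theta_t$ is summable, this proves 2. In case 1 it shows that $\|w_t-w_\star\|$ converges for every minimizer. The sequence thus has a cluster point, which is a minimizer because $h_t\to0$. Choosing this point as $w_\star$ gives $w_t\to w_\star$.

Since $\theta_t\to0$, inequality (6) gives a constant $c>0$ with

$$f(w_t)-f(w_{t+1})\ge c\|h_t\|^2,\qquad\|w_{t+1}-w_t\|\le2\alpha\|h_t\| \tag{9}$$

for all large $t$. In case 1, the gap $\delta_t=f(w_t)-\min f$ satisfies $\delta_t\le\|h_t\|\,\|w_t-w_\star\|$. Either $\delta_t$ is eventually zero, or $1/\delta_{t+1}-1/\delta_t\ge c/\|w_t-w_\star\|^2\to\infty$. This proves 1.

For 3 we use [16, Theorem 3.2]. It states that, for analytic $f$, a bounded sequence converges if two conditions hold for all large $t$: first, $f(w_t)-f(w_{t+1})\ge c'\|\nabla f(w_t)\|\,\|w_{t+1}-w_t\|$ with some $c'>0$; second, $f(w_{t+1})=f(w_t)$ implies $w_{t+1}=w_t$. Both follow from (9). ∎

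## IV. Extension to Stochastic Gradients

Theorem III.2 holds for every input, so it also applies to noisy gradients. We assume (N1) and abbreviate

$$P=E\sum_{t<T}\langle h_t,d_t\rangle,\qquad Q=E\sum_{t<T}\|d_t\|^2,\qquad R=E\sum_{t<T}\langle g_t,d_t\rangle.$$

Summing (6) gives

$$P\le F/\alpha+\tfrac12\alpha LQ. \tag{10}$$

**Lemma IV.1.** *If $Q\le\gamma R+c$ with $\gamma>0$ and $\gamma\alpha L\le1$, then $Q\le4(\gamma F/\alpha+\gamma^2\sigma^2T+c)$.*

*Proof.* By Cauchy–Schwarz, $R\le P+\sigma\sqrt{TQ}$. With (10) we get $Q\le\gamma F/\alpha+Q/2+\gamma\sigma\sqrt{TQ}+c$. Now use $\gamma\sigma\sqrt{TQ}\le Q/4+\gamma^2\sigma^2T$. ∎

We also need lower bounds for $P$. They are proved in Appendix A.

**Lemma IV.2.** *Fix one step and one component, and put $B=\beta v+\epsilon^2$. Then*

$$E_t[hd]\ge\frac{\epsilon h^2}{2Y_t}-\frac{a\sigma^2}{2\epsilon^2}E_t[d^2], \tag{11}$$

$$E_t[hd]\ge\frac{\epsilon h^2}{4Y_t}-\frac32a\sigma^4M^{1/2}B^{-3/2}. \tag{12}$$

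*If the conditional law of this component of $\xi_t$ is symmetric about zero, then*

$$E_t[hd]\ge\frac{\epsilon h^2}{4(Y_t+8\sigma^3/B)}. \tag{13}$$

### A. Small Learning Rates

**Theorem IV.3.** *Assume (N1) and $\alpha L\le1$. Then*

$$\mathcal G_T^2\le\Big(1+\frac{3\sigma}\epsilon\Big)\delta+\frac{2\delta^2}{\epsilon^2},\qquad \delta=\frac{2F}{\alpha T}+4\Big(\alpha L+\frac{(1-\beta)\sigma^2}{\epsilon^2}\Big)\Big(\frac F{\alpha T}+\sigma^2\Big).$$

*In particular, $\mathcal G_T=O(T^{-1/4})$ if $\epsilon$ is fixed and both $\alpha$ and $1-\beta$ are of order $T^{-1/2}$.*

*Proof.* By (2), Lemma IV.1 applies with $\gamma=1$ and $c=0$. Summing (11) and using (10) gives $\epsilon A\le2P+a\sigma^2Q/\epsilon^2\le\delta T$. Lemma II.1 completes the proof. ∎

The bound does not depend on the dimension and does not require bounded gradients. Under (N1), no first order method has a dimension-free rate of better order in $T$ [17].

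### B. Arbitrary Learning Rates

For the original choice $\alpha=1$, the results so far restrict $L$. The restriction disappears if the noise is non-degenerate in the following sense.

**(N2)** Given $g_0,\dots,g_{t-1}$, each component of $\xi_t$ has a density bounded by $1/\nu$, where $\nu>0$.

The components need not be independent. The next theorem, proved in Appendix B, says that such noise lowers the accumulated gain.

**Theorem IV.4 (Dissipation under noise).** *Assume (N1), (N2) and $\beta\in[\frac12,1)$. There are an absolute constant $K$ and a constant $K_\beta$ depending only on $\beta$ such that, for all $T$,*

$$Q\le\gamma R+nK_\beta\epsilon^2,\qquad\gamma=\frac{K\epsilon}{\nu\sqrt{1-\beta}}.$$

**Theorem IV.5.** *Assume (N1), (N2) and $\beta\in[\frac12,1)$, and let $\alpha>0$ be arbitrary. If $\epsilon\le\min\{1,\nu\sqrt{1-\beta}/(K\alpha L)\}$ and $T\ge1/\epsilon$, then*

$$\mathcal G_T^2\le C\sqrt{1-\beta}+C_\beta\Big(\epsilon+\frac1{\epsilon T}\Big). \tag{14}$$

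*Here $C$ depends only on $n,L,F,\sigma,\nu,\alpha$, and $C_\beta$ depends in addition on $\beta$.*

*If each component of each $\xi_t$ is conditionally symmetric, the first term in (14) can be omitted. Then $\epsilon=T^{-1/2}$ gives $\mathcal G_T=O(T^{-1/4})$ for any fixed $\alpha$ and $\beta$.*

*Proof.* The constants may change from line to line. Put $\kappa=\epsilon+1/(\epsilon T)\le2$. Since $\gamma\alpha L\le1$, Theorem IV.4, Lemma IV.1, (5) and (10) give

$$Q+E\sum_{t<T}\sum_iM_{t,i}\le\frac{C\epsilon^2T}a+C_\beta\epsilon,\qquad P\le C_\beta(1+\epsilon^2T)=C_\beta\kappa\epsilon T. \tag{15}$$

Let $t_0=7\lceil1/a\rceil$. For $t<t_0$, (5) bounds $\|d_t\|$, $\|h_t\|$ and $\|h_t\|^2/Y_t\le\|h_t\|/\sqrt a$ by $C_\beta$. For $t\ge t_0$, Lemma B.1 in Appendix B gives $EB_{t,i}^{-3}\le C$. We sum (12) over $t_0\le t<T$ and over the components, and apply Cauchy–Schwarz with (15):

$$\frac\epsilon4A\le P+C_\beta+Ca\sqrt T\Big(\frac{C\epsilon^2T}a+C_\beta\epsilon\Big)^{1/2}\le P+C_\beta+C\sqrt a\,\epsilon T.$$

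In the last step, Young's inequality bounds $C_\beta\sqrt{\epsilon T}$ by $\sqrt a\,\epsilon T$ plus a constant. Hence $A/T\le C\sqrt a+C_\beta\kappa$. Since $a\le1$ and $\kappa\le2$, a bound of the same form holds for $(A/T)^2$. Lemma II.1 gives (14).

In the symmetric case put $H_t=Y_t+8\sigma^3\sum_iB_{t,i}^{-1}$. By (13) and (15),

$$E\sum_{t<T}\frac{\|h_t\|^2}{H_t}\le\frac{4P}\epsilon\le C_\beta\kappa T.$$

Lemma II.1, the bound on $A$ and $EB_{t,i}^{-1}\le C$ give $E\sum_{t_0\le t<T}H_t\le C_\beta T$. By Cauchy–Schwarz, $E\sum_{t_0\le t<T}\|h_t\|\le C_\beta\sqrt\kappa\,T$. The first $t_0$ terms add at most $C_\beta$, and $\sqrt\kappa\,T\ge1$. ∎

With noise, $\epsilon$ thus plays the role of the learning rate. In particular, for $\alpha=1$ and any $L$, the quantity $\mathcal G_T$ can be made arbitrarily small by choosing first $\beta$, then $\epsilon$, and then $T$. Table I collects the results.

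**Table I. Hyperparameter bounds for AdaDelta**

| Gradients | Learning rate | Other hyperparameters | Bound on $\mathcal G_T$ |
|---|---|---|---|
| Exact | $\alpha L<2$ | arbitrary | $O(T^{-1/2})$ |
| (N1) | $\alpha\asymp T^{-1/2}$ | $1-\beta\asymp T^{-1/2}$, $\epsilon$ fixed | $O(T^{-1/4})$ |
| (N1), (N2) | arbitrary | $\beta\ge\frac12$ fixed, $\epsilon\asymp T^{-1/2}$ | $C(1-\beta)^{1/4}+O(T^{-1/4})$ |
| (N1), (N2), symmetric | arbitrary | $\beta\ge\frac12$ fixed, $\epsilon\asymp T^{-1/2}$ | $O(T^{-1/4})$ |

## V. Examples

Both theorems of this section are proved in Appendix C.

### A. Behaviour at and beyond the Boundary

**Theorem V.1.** *Consider batch mode for $f(w)=\frac\mu2w^2$ on $\mathbb R$, and put $\lambda=\alpha\mu$. Let $\beta\in(0,1)$ and $\epsilon>0$.*

1. *If $\lambda=2$ and $\mu^2w_0^2\le\epsilon^2\min\{\beta,\frac14\}$, then $|w_t|\ge|w_0|/2$ for all $t$.*
2. *If $\lambda>2$ and $2(\lambda-2)(\lambda-1)^2\le\beta(3\lambda-2)$, then for all sufficiently small $w_0\ne0$*

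$$\lim_{t\to\infty}\frac{w_t^2}t=\frac{\epsilon^2(\lambda^2-4)}{4\mu^2}.$$

This function is $L$-smooth whenever $\mu\le L$, and the condition in 2 holds for all $\lambda>2$ close enough to 2. Together with Theorem III.3 we obtain the exact boundary.

**Corollary V.2.** *Fix $\alpha$, $\beta$, $\epsilon$ and $L$. AdaDelta in batch mode satisfies $\nabla f(w_t)\to0$ for every $L$-smooth $f$ that is bounded below and every $w_0$ if and only if $\alpha L<2$. If $\alpha L>2$, there are an $L$-smooth strongly convex quadratic and a non-empty open set of initial values for which $f(w_t)\to\infty$.*

This separates AdaDelta from RMSProp, whose iterates on such quadratics are bounded for every learning rate [4], [5]. Bock and Weiß [2] observed numerically that AdaDelta fails to converge for $\lambda=2.1$. Part 2 applies to this value for all $\beta\ge0.06$.

### B. Skewed Noise

The next example adapts the mechanism of [14]. It shows that a term depending on $1-\beta$ is necessary in Theorems IV.3 and IV.5.

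**Theorem V.3.** *Let $\beta\in[\frac12,1)$, $f(w)=\sqrt{1+w^2}$ and $w_0=0$. There are i.i.d. noise variables satisfying (N1) and (N2), and a constant $c>0$, such that for all $\alpha>0$ and $\epsilon\in(0,1]$*

$$Ef(w_T)\ge\alpha\epsilon T/24\quad\text{for all }T,\qquad\liminf_{T\to\infty}\mathcal G_T\ge c.$$

## VI. Conclusion and Discussion

The local bound of [2] has an exact global counterpart. In batch mode AdaDelta converges on the class of $L$-smooth functions precisely when $\alpha L<2$, whatever $\beta$ and $\epsilon$ are. With exact gradients it therefore needs a learning rate just as gradient descent does. With non-degenerate noise the learning rate may be arbitrary, and $\epsilon$ takes over its role.

The constants in Theorems IV.4 and IV.5 are large, so these results give no practical value for $\epsilon$. We have not determined the best dependence on $\beta$ in (14). Assumption (N2) holds for non-degenerate Gaussian noise, and for mini-batch gradients with such noise added, but not for sampling from a finite training set alone. Sampling with replacement and bounded variance is covered by Theorem IV.3. Cyclic and reshuffled passes through the data are not treated here.

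## Appendix A. Auxiliary Estimates

We use two elementary inequalities:

$$\sqrt{x+y}\le\sqrt x+\frac y{\sqrt{x+y}}\quad(x>0,\ y\ge0),\qquad \sqrt{\beta x^2+ac^2}\le\sqrt\beta\,x+(1-\sqrt\beta)c\quad(x\ge c>0). \tag{16}$$

The second follows by squaring.

*Proof of Lemma II.1.* Put $c=\sqrt{\epsilon^2+\sigma^2}$ and $X_t=(c^2+\sum_iv_{t,i})^{1/2}$. Then $X_{t+1}^2=\beta X_t^2+ac^2+a\|g_t\|^2$, and (16) gives

$$X_{t+1}-c\le\sqrt\beta\,(X_t-c)+a\|g_t\|^2/X_{t+1}.$$

Since $X_t\ge X_0=c$ and $a\le2(1-\sqrt\beta)$, summation yields

$$\sum_{t<T}X_{t+1}\le cT+2\sum_{t<T}\frac{\|g_t\|^2}{X_{t+1}}.$$

As a function of $g_t$, the variable $X_{t+1}$ is convex, so $Y_t\le E_tX_{t+1}$. For $u>0$ the function $x\mapsto x/\sqrt{u+ax}$ is concave and increasing on $[0,\infty)$. Therefore

$$E_t\frac{\|g_t\|^2}{X_{t+1}}\le\frac{\|h_t\|^2+\sigma^2}{Y_t}\le\frac{\|h_t\|^2}{Y_t}+\sigma.$$

With $c\le\epsilon+\sigma$ this proves the first claim. The second follows from the Cauchy–Schwarz inequality $(T\mathcal G_T)^2\le A\cdot E\sum_{t<T}Y_t$. ∎

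*Proof of Lemma IV.2.* Put $\hat B=B+ah^2$, so that $\epsilon^2\le B\le\hat B\le Y_t^2$. Since $V'=B+ag^2$, we have $|\sqrt{V'}-\sqrt{\hat B}|\le\sqrt a|\xi|$. Hence

$$\big|d-g\sqrt{M/\hat B}\big|=|d|\,\big|1-\sqrt{V'/\hat B}\big|\le\sqrt a\,|\xi|\,|d|/\sqrt{\hat B}.$$

Cauchy–Schwarz and Young's inequality give

$$E_t[hd]\ge\frac{\sqrt M\,h^2-\sqrt a\,\sigma|h|\sqrt{E_t[d^2]}}{\sqrt{\hat B}}\ge\frac1{2\sqrt{\hat B}}\Big(\sqrt M\,h^2-\frac{a\sigma^2E_t[d^2]}{\sqrt M}\Big).$$

With $M\ge\epsilon^2$ this proves (11). If $h^2\ge2\sigma^2$, we insert $d^2\le M/a$ and obtain the lower bound $\epsilon h^2/(4Y_t)$. If $h^2<2\sigma^2$, we insert $E_t[d^2]\le ME_t[g^2]/B\le3\sigma^2M/B$. This proves (12).

For (13) we may assume $h>0$. We have $d=\sqrt M\,\psi(h+\xi)$ with $\psi(x)=x/\sqrt{B+ax^2}$. This function is odd and increasing, and $\psi'(x)=B(B+ax^2)^{-3/2}$. By symmetry,

$$E_t\psi(h+\xi)=\tfrac12E_t\big[\psi(|\xi|+h)-\psi(|\xi|-h)\big].$$

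The bracket is non-negative. If $|\xi|\le h$, it is at least $\psi(h)\ge h/Y_t$. If $h<|\xi|\le2\sigma$, we integrate $\psi'$ over $[|\xi|-h,|\xi|]$ and find that it is at least

$$h\psi'(2\sigma)\ge\frac h{\sqrt2\,(\sqrt B+8\sigma^3/B)}.$$

The event $|\xi|\le2\sigma$ has conditional probability at least $3/4$, and $3/(8\sqrt2)>1/4$. This proves (13). ∎

## Appendix B. Dissipation under Noise

**Lemma B.1.** *Assume (N2) and $\beta\ge\frac12$. Let $p>0$, $\ell=\lfloor2p\rfloor+1$ and $J=\lceil1/a\rceil$. For $t\ge\ell J$, every component satisfies $Ev_t^{-p}\le C(p)\nu^{-2p}$, where $C(p)$ depends only on $p$.*

*Proof.* Split the $\ell J$ times before $t$ into $J$ consecutive blocks of length $\ell$. Let $X_j$ be the maximum of $|g_s|$ over block $j$. Successive conditioning gives $\Pr(X_j\le x)\le(2x/\nu)^\ell$. Since $\ell>2p$, it follows that $EX_j^{-2p}\le C(p)\nu^{-2p}$.

For $\beta\ge\frac12$ we have $\beta^J\ge\beta\cdot\beta^{1/a}\ge\frac18$. Thus $v_t\ge8^{-\ell}J^{-1}\sum_jX_j^2$. Jensen's inequality for $x^{-p}$ completes the proof. ∎

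*Proof of Theorem IV.4.* We consider one component and rescale to $\epsilon=1$, which replaces $\nu$ by $\nu/\epsilon$. In this proof $Q$ and $R$ refer to that component, and $C_\beta$ depends only on $\beta$.

Let $\varphi(q)=q-1-\log q\ge0$. There is an absolute constant $c_*\in(0,1]$ with

$$\varphi(q)\ge2\min\{1,\,c_*(q^{-1/2}-1)^2\}\qquad\text{for all }q>0. \tag{17}$$

Indeed, $\varphi(q)/(q^{-1/2}-1)^2$ extends to a positive continuous function on the compact set $\{\varphi\le2\}$. Put

$$\rho=\frac{640\sqrt2}{\nu\sqrt{c_*a}},\qquad\gamma=112\rho.$$

If $\gamma\ge1$, the claim follows from (2). So we assume $\rho<1/112$, which implies $\nu\ge320$.

*Step 1: Noise contracts $N$.* Let $q=V/V'$. From (4) and $\log x\le x-1$,

$$\log\frac{N'}N=\frac1a\log\frac{M'}M+b\log q\le\frac1M-b\varphi(q). \tag{18}$$

Let $G=1+g^2$ and $\eta=\nu/320\ge1$. The event $|\sqrt G-\sqrt V|<\eta$ implies $\big||g|-\sqrt V\big|<2\eta$. By (N2) it has conditional probability at most $8\eta/\nu=1/40$. Outside this event,

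$$|\sqrt{V'}-\sqrt V|=a\,|\sqrt G-\sqrt V|\,\frac{\sqrt G+\sqrt V}{\sqrt{V'}+\sqrt V}\ge\frac{a\nu}{640},$$

because $V'\le\max\{V,G\}$. Since $b\ge1$ and $ba^2\ge a/2$, inequality (17) then gives $2b\varphi(q)\ge4y$, where $y=\min\{1,1/(\rho^2V)\}$. Therefore

$$E_t\,e^{-2b\varphi(q)}\le\tfrac1{40}+\tfrac{39}{40}e^{-4y}\le e^{-3y}.$$

The last step holds because the convex function $\frac1{40}e^{3y}+\frac{39}{40}e^{-y}$ is at most 1 at $y=0$ and at $y=1$. With (18) we obtain

$$E_t[N'^2]\le e^{2/M-3y}N^2. \tag{19}$$

*Step 2: A drift inequality.* Put

$$Z=\rho^{-4b}N^2=M^2\Big(\frac M{\rho^2V}\Big)^{2b},\qquad W=\sqrt{MV}.$$

If $M\ge\rho^2V$, then $y\ge1/M$ and $Z\ge M^2$. So (19) gives $E_tZ'\le e^{-1/M}Z\le Z-M/2$. If $M<\rho^2V$, then $Z\le M^2$ and $M\le\rho W$. So $E_tZ'\le e^{2/M}Z\le Z+\frac{13}2M$. Here we used $e^{-x}\le1-x/2$ and $e^{2x}\le1+\frac{13}2x$ on $[0,1]$. In both cases

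$$E_tZ'-Z\le-\frac M2+7\rho W,\qquad\frac Ma\le Z+\frac{\rho W}a+\frac1{a^2}. \tag{20}$$

Let $k=k(\beta)$ be the time $\ell J$ of Lemma B.1 for $p=2b$. By that lemma and (5), $EZ_k\le C_\beta(\rho\nu)^{-4b}$, and $\rho\nu$ depends only on $\beta$. For $T\le k$ the theorem follows from (5), so let $T>k$. Write $\Sigma_M=E\sum_{t<T}M_t$ and $\Sigma_W=E\sum_{t<T}W_t$. We sum the first inequality in (20) over $k\le t<T$ and bound the earlier $M_t$ by (5):

$$EZ_T+\tfrac12\Sigma_M\le C_\beta+7\rho\,\Sigma_W. \tag{21}$$

*Step 3: A bound for $W$.* From (3),

$$W'^2=(\beta M+a)V'+aMg^2\le M(\beta V+a+2ag^2).$$

By (16), $W'\le\sqrt\beta\,W+(1-\sqrt\beta)\sqrt M+2a\,gd$. Hence

$$W'-W\le(1-\sqrt\beta)(M-W+4gd).$$

Summation and $1-\sqrt\beta\le a$ give

$$\Sigma_W+EW_T/a\le C_\beta+\Sigma_M+4R. \tag{22}$$

*Step 4: Conclusion.* We insert (22) into (21) and use $7\rho\le\frac14$:

$$EZ_T+7\rho\,EW_T/a+\tfrac14\Sigma_M\le C_\beta+28\rho R.$$

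With the second inequality in (20), this yields $\Sigma_M+EM_T/a\le C_\beta+112\rho R$. Finally, summing $M'-M=a(1+d^2-M)$ shows that $Q\le\Sigma_M+EM_T/a$. Undoing the scaling and adding the components proves the theorem. ∎

## Appendix C. Proofs for the Examples

*Proof of Theorem V.1.* We rescale to $\epsilon=1$. The gradient $g_t=\mu w_t$ satisfies $g_{t+1}=(1-\lambda r_t)g_t$. Put $\tau=2/\lambda$ and

$$e_t=M_t-\tau^2V_{t+1}=(r_t^2-\tau^2)V_{t+1},\qquad s_t=\frac{ag_t^2}{V_{t+1}},\qquad\chi_t=\frac{3r_t-\tau}{r_t+\tau}.$$

From (3) and $r^2-\tau^2(1-\lambda r)^2=(3r-\tau)(\tau-r)$ we obtain

$$e_{t+1}=(\beta-s_t\chi_t)e_t+a(1-\tau^2). \tag{23}$$

*Part 1.* Here $\tau=1$ and $e_0=-ag_0^2$. We show by induction that $-ag_0^2\beta^t\le e_t\le0$ and $|g_t|\le|g_0|$. These bounds imply $r_t^2\in[\frac34,1]$, $\chi_t\in[0,1]$ and $s_t\le\beta$. So the factor of $e_t$ in (23) lies in $[0,\beta]$, and $|g_{t+1}|=(2r_t-1)|g_t|\le|g_t|$. This completes the induction.

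Moreover, $2r_t-1\ge2r_t^2-1\ge1-2ag_0^2\beta^t$. The product of these factors is at least $1-2g_0^2\ge\frac12$.

*Part 2.* Put $\bar s=1-\beta/(\lambda-1)^2$ and $\bar\chi=(3\lambda-2)/(\lambda+2)$. The assumption on $\lambda$ is equivalent to $\bar s\bar\chi\le1$. We claim that for all $t$

$$0<e_t\le1-\tau^2,\qquad s_t<\bar s.$$

This holds at $t=0$ if $g_0$ is small. If it holds at time $t$, then $\tau<r_t\le1$ and $1<\chi_t\le\bar\chi$. So (23) gives

$$0<(1-s_t\chi_t)e_t\le e_{t+1}\le\beta e_t+a(1-\tau^2)\le1-\tau^2.$$

With $u=(\lambda r_t-1)^2\le(\lambda-1)^2$ we also get

$$s_{t+1}\le\frac{us_t}{\beta+us_t}<\frac{(\lambda-1)^2\bar s}{\beta+(\lambda-1)^2\bar s}=\bar s.$$

This proves the claim.

Since $r_t>\tau$, the sequence $|g_t|$ increases. If it were bounded, then $V_t$ would be bounded and $r_t\to\tau$. This would give $e_t\to0$, contradicting (23). Hence $|g_t|\to\infty$ and $V_t\to\infty$. As $e_t$ is bounded, $r_t\to\tau$, and so $g_{t+1}^2/g_t^2\to1$. By dominated convergence,

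$$\frac{V_{t+1}}{g_t^2}=\frac1{g_t^2}+a\sum_{j=0}^t\beta^j\frac{g_{t-j}^2}{g_t^2}\to1.$$

The factor of $e_t$ in (23) therefore tends to $\beta-a\in(-1,1)$, and $e_t\to(1-\tau^2)/2$. Consequently

$$g_{t+1}^2-g_t^2=\lambda^2\,\frac{r_t}{r_t+\tau}\,\frac{g_t^2}{V_{t+1}}\,e_t\to\frac{\lambda^2-4}4.$$

Averaging over $t$ and undoing the scaling gives the result. ∎

*Proof of Theorem V.3.* Let $\xi_t=\zeta_t-3+3I_t/p$. Here $\zeta_t$ is uniform on $[-1,1]$, $I_t$ is a Bernoulli variable with mean $p\le\frac12$, and all these variables are independent. Then (N1) holds, and (N2) holds with $\nu=2$. Since $|f'|\le1$, we have $|g_t|\le3/p$ and $Eg_t^2\le34/p$. If $I_t=0$, then $g_t\in[-5,-1]$.

Below, $C_\beta$ depends only on $\beta$. Theorem IV.4 and $R\le\sqrt{34TQ/p}$ give $Q\le C_\beta\epsilon^2T/p$. By (5), a bound of the same form holds for $E\sum_{t<T}M_t$. Since $I_t$ is independent of $M_t$,

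$$E\sum_{t<T}I_td_t\le p\sum_{t<T}E\sqrt{M_t/a}\le C_\beta\sqrt p\,\epsilon T.$$

Let $\ell$ be the least integer with $9\beta^\ell\le p^2$. With probability at least $1-p\ell$, we have $I_s=0$ for all $s\ge0$ with $t-\ell<s\le t$. In that event $v_{t+1}\le26$, and so $d_t\le-\epsilon/6$. In addition, $d_t<0$ whenever $I_t=0$.

Choose $p=p(\beta)$ so small that $p\ell\le\frac12$ and $C_\beta\sqrt p\le\frac1{24}$. Then $E\sum_{t<T}d_t\le-\epsilon T/24$, and hence $Ef(w_T)\ge Ew_T\ge\alpha\epsilon T/24$.

We also have $Ew_T^2\le\alpha^2TQ\le C_\beta(\alpha\epsilon T)^2/p$. For $\alpha\epsilon T\ge48$, Cauchy–Schwarz gives

$$\frac{\alpha\epsilon T}{48}\le Ew_T-1\le\sqrt{Ew_T^2\,\Pr(w_T>1)}.$$

So $\Pr(w_T>1)$ is bounded below by a positive constant depending only on $\beta$. On this event $f'(w_T)\ge1/\sqrt2$, which proves the second claim. ∎
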